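# Tensor products of Sobolev and Besov spaces: a short proof without wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sickel and Ullrich identified the spaces of dominating mixed smoothness $S^{\bar r}_pH(\mathbb R^d)$, $1<p<\infty$, and $S^{\bar r}_{p,p}B(\mathbb R^d)$, $0<p\le\infty$, with tensor products of univariate spaces. For $p=\infty$ the closures of the test functions have to be taken. We give a short proof, for all $\bar r\in\mathbb R^d$, which starts from the Fourier-analytic definitions. For Besov spaces with $p<\infty$ we sample the dyadic blocks of one factor on shifted lattices and integrate over the shift. For $p=\infty$ we obtain equality of the norms.

*Key words:* Tensor products, dominating mixed smoothness, Besov spaces, fractional Sobolev spaces, $p$-nuclear norm, Poisson summation.

*MSC:* 46E35, 46M05, 42B35.

## 1 Introduction

Let $r_1,\dots,r_d\in\mathbb R$. Our aim is an elementary proof of the formulas

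$$
B^{r_1}_{p,p}(\mathbb R)\otimes_{\alpha_p}\dots\otimes_{\alpha_p}B^{r_d}_{p,p}(\mathbb R)=S^{r_1,\dots,r_d}_{p,p}B(\mathbb R^d),\qquad 0<p<\infty,
$$

$$
H^{r_1}_{p}(\mathbb R)\otimes_{\alpha_p}\dots\otimes_{\alpha_p}H^{r_d}_{p}(\mathbb R)=S^{r_1,\dots,r_d}_{p}H(\mathbb R^d),\qquad 1<p<\infty,
$$

and of a counterpart of the first one for $p=\infty$. Here $\alpha_p$ is the $p$-nuclear norm if $p>1$ and the projective $p$-norm $\gamma_p$ if $p\le1$. These formulas are the main results of Sickel and Ullrich [9, Thms. 2.1, 2.2]. Periodic forerunners are due to Sprengel [10] and Sickel [8]. Nitsche [6] considered tensor products of Besov spaces with $p<1$.

The proof of the Besov formula in [9] rests on the characterization of $B^r_{p,p}(\mathbb R)$ by Daubechies wavelets and on its multivariate counterpart, due to Vybíral [12]. These reduce the problem to weighted sequence spaces, whose tensor products are then computed separately for $p\le1$, $1<p<\infty$ and $p=\infty$. Hansen's extension to products of isotropic spaces [3] is also derived from a wavelet characterization.

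Much less is needed. A tensor norm such as $\alpha_p$ is an infimum, so it is bounded by any average over representations of the given tensor. Sampling the dyadic blocks of the second factor on shifted lattices gives one expansion for each shift. The average of the $p$-th powers of the coefficients over all shifts is *exactly* the $p$-th power of the Besov quasi-norm of dominating mixed smoothness. Hence the coefficients never have to be estimated. Only the easy synthesis estimate remains, and it is proved below. We use no wavelets, local means, maximal functions, Plancherel–Pólya inequality, multiplier theorem, interpolation, or description of dual spaces.

The ingredients have a history. Expanding dyadic blocks by a sampling formula is the method of Frazier and Jawerth [2], who control the samples by the Plancherel–Pólya inequality. Averaging over translates of a grid is a familiar device in the theory of sampling inequalities. The argument with simple functions in Lemma 3.2 is the classical one for $L_p\otimes_{\alpha_p}L_p$, see [1, 5]. Accordingly, our treatment of Sobolev spaces is a condensed form of the one in [9]. The Fubini identity (3.2) appears, for Besov spaces in the Banach range, in Hummel [4, Prop. 2.10]. Our contribution is the combination of these tools, which removes the decomposition theorems from the proof.

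The definitions and the few textbook facts that we use are stated in Appendices A and B.

**Notation.** Multi-indices and vectors of smoothness parameters carry a bar. We write $|\bar j|_1$ and $|\bar j|_\infty$ for the usual norms, and $2^{\pm\bar j}y:=(2^{\pm j_1}y_1,\dots,2^{\pm j_n}y_n)$. Throughout, $q:=\min(1,p)$. Spaces $\ell_p$ and index sets carry the counting measure. The value of a constant $c$ may differ at each occurrence.

## 2 Main results

Let $m,n\in\mathbb N$, $\bar r\in\mathbb R^m$ and $\bar s\in\mathbb R^n$. An identity $X\otimes_\alpha Y=Z$ means that $X\otimes Y$ is a dense subspace of $Z$ on which $\alpha$ is equivalent to $\|\cdot\|_Z$. Since $Z$ is complete, it is then the completion of $X\otimes Y$ with respect to $\alpha$.

**Theorem 2.1 (Sobolev spaces)** *Let $1<p<\infty$. Then, with equal norms,*

$$
S^{\bar r}_pH(\mathbb R^m)\otimes_{\alpha_p}S^{\bar s}_pH(\mathbb R^n)=S^{(\bar r,\bar s)}_pH(\mathbb R^{m+n}).
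$$

**Theorem 2.2 (Besov spaces)**

(i) *Let $0<p<\infty$, and let $\alpha_p=\gamma_p$ if $p\le1$. Then*

$$
S^{\bar r}_{p,p}B(\mathbb R^m)\otimes_{\alpha_p}S^{\bar s}_{p,p}B(\mathbb R^n)=S^{(\bar r,\bar s)}_{p,p}B(\mathbb R^{m+n}).
$$

*If $Z$ denotes the right-hand side, then $\|h\|_Z\le\alpha_p(h)\le C\|h\|_Z$. The constant $C$ depends only on $p$, $n$, $\bar s$ and the decomposition of unity.*

(ii) *Let $p=\infty$, and let $\lambda$ be the injective norm. Then, with equal norms,*

$$
\mathring S^{\bar r}_{\infty,\infty}B(\mathbb R^m)\otimes_{\lambda}\mathring S^{\bar s}_{\infty,\infty}B(\mathbb R^n)=\mathring S^{(\bar r,\bar s)}_{\infty,\infty}B(\mathbb R^{m+n}).
$$

**Remark** (a) The choices $(m,n)=(1,d)$ and $(m,n)=(d,1)$ give all assertions of Theorems 2.1 and 2.2 in [9]. In the situation of (ii), equivalence of the norms is stated there.

(b) Passing to equivalent quasi-norms on the factors changes $\alpha_p$, $\gamma_p$ and $\lambda$ by bounded factors only. Induction therefore gives the $d$-fold formulas of the introduction and their analogue for $p=\infty$, for every placement of brackets.

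## 3 Proofs

### 3.1 Two estimates for the tensor norm

Let $X,Y,Z$ be the three spaces in one of the asserted identities $X\otimes_\alpha Y=Z$. Each of them is normed by

$$
\|f\|=\|Af\|_{L_p(\Omega)}
$$

with a linear map $A$. In dimension $d$ and with smoothness $\bar t$, we have

$$
\begin{aligned}
&\Omega=\mathbb R^d, && Af=\mathcal F^{-1}\Big[\prod_{i=1}^d(1+\xi_i^2)^{t_i/2}\,\mathcal Ff\Big] &&\text{(Sobolev spaces)},\\
&\Omega=\mathbb N_0^d\times\mathbb R^d, && Af(\bar j,x)=2^{\bar j\cdot\bar t}\,\Delta_{\bar j}f(x) &&\text{(Besov spaces)}.
\end{aligned}
$$

In particular, $\|\cdot\|^q$ is subadditive. We use the same letter $A$ for all three spaces. We have $\Omega_Z=\Omega_X\times\Omega_Y$, and since all symbols are products,

$$
A(f\otimes g)(\omega,\omega')=Af(\omega)\,Ag(\omega').\tag{3.1}
$$

Thus $\|f\otimes g\|_Z=\|f\|_X\|g\|_Y$. For $p<\infty$ it follows that $X\otimes Y\subset Z$, and Fubini's theorem gives, for $h=\sum_{i=1}^Nf_i\otimes g_i$,

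$$
\|h\|_Z^p=\int_{\Omega_X}\Big\|\sum_iAf_i(\omega)\,g_i\Big\|_Y^p\,d\omega
=\int_{\Omega_Y}\Big\|\sum_iAg_i(\omega')\,f_i\Big\|_X^p\,d\omega'.\tag{3.2}
$$

We work with formula (B.1) for $\alpha_p$, which is valid for all $0<p<\infty$.

**Lemma 3.1** *Let $0<p<\infty$. Then $\|h\|_Z\le\alpha_p(h)$ for all $h\in X\otimes Y$.*

**Proof.** The first integrand in (3.2) is at most $w_p(g_1,\dots,g_N)^p\sum_i|Af_i(\omega)|^p$. Integrate, and take the infimum over all representations of $h$. $\square$

**Lemma 3.2** *Let $0<p<\infty$, let $\mu$ be a $\sigma$-finite measure, and let $T:L_p(\mu)\to Y$ be linear and bounded. For $f_1,\dots,f_N\in X$ and $u_1,\dots,u_N\in L_p(\mu)$ we have*

$$
\alpha_p\Big(\sum_if_i\otimes Tu_i\Big)\le\|T\|\,\Big(\int\Big\|\sum_iu_i(\omega)f_i\Big\|_X^p\,d\mu(\omega)\Big)^{1/p}.
$$

**Proof.** By the triangle inequality for $q$-th powers, both sides depend continuously on $u_1,\dots,u_N\in L_p(\mu)$. So we may assume that these functions are simple. Write

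$$
u_i=\sum_\nu b_{i\nu}e_\nu,\qquad e_\nu=\mu(E_\nu)^{-1/p}\,\mathbf 1_{E_\nu},
$$

with finitely many disjoint sets $E_\nu$ of finite positive measure. Put $F_\nu:=\sum_ib_{i\nu}f_i$. The tensor equals $\sum_\nu F_\nu\otimes Te_\nu$, and the integral equals $\sum_\nu\|F_\nu\|_X^p$. Since $\|\sum_\nu\eta_\nu e_\nu\|_{L_p(\mu)}=\|\eta\|_{\ell_p}$, we have $w_p((Te_\nu)_\nu)\le\|T\|$. Now apply (B.1). $\square$

### 3.2 Sobolev spaces

**Proof of Theorem 2.1.** Here $A$ is an isometry onto $L_p$. Apply Lemma 3.2 with $T=A^{-1}$ and $u_i=Ag_i$. By (3.2) this gives $\alpha_p(h)\le\|h\|_Z$, and Lemma 3.1 gives equality. The indicator functions of boxes span a dense subspace of $L_p(\mathbb R^{m+n})$. By (3.1), $A^{-1}$ maps them into $X\otimes Y$. Hence $X\otimes Y$ is dense in $Z$. $\square$

### 3.3 Sampling on shifted lattices

Let $0<p<\infty$ and $Y=S^{\bar s}_{p,p}B(\mathbb R^n)$. Let $(\varphi_j)_j$ be the decomposition of unity from Appendix A. Choose $\chi_0,\chi_1\in C_0^\infty(\mathbb R)$ with $\chi_j=1$ on $\operatorname{supp}\varphi_j$, $j=0,1$, and with $0\notin\operatorname{supp}\chi_1$. Put $\chi_j:=\chi_1(2^{1-j}\cdot)$ for $j\ge2$. There are $\delta>0$ and $L\in\mathbb N$ such that, for all $j,\ell\in\mathbb N_0$,

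$$
\chi_j\varphi_j=\varphi_j,\qquad
\operatorname{supp}\chi_j\subset\Big(-\frac{2^j\pi}{\delta},\frac{2^j\pi}{\delta}\Big),\qquad
\varphi_\ell\chi_j=0\ \text{ if }|\ell-j|>L.\tag{3.3}
$$

Let

$$
\theta_{\bar j}(y):=\prod_{i=1}^n\frac1{2\pi}\int_{\mathbb R}\chi_{j_i}(\xi)\,e^{\mathrm i y_i\xi}\,d\xi,\qquad y\in\mathbb R^n,
$$

be the convolution kernel with symbol $\chi_{j_1}\otimes\dots\otimes\chi_{j_n}$.

For a shift $\tau\in Q:=[0,1)^n$ and $(\bar j,\bar k)\in I:=\mathbb N_0^n\times\mathbb Z^n$, define the nodes and the cell volumes by

$$
x^\tau_{\bar j,\bar k}:=\delta\,2^{-\bar j}(\bar k+\tau),\qquad v_{\bar j}:=\delta^n2^{-|\bar j|_1}.
$$

For fixed $\bar j$ the cells $\{x^\tau_{\bar j,\bar k}:\tau\in Q\}$, $\bar k\in\mathbb Z^n$, tile $\mathbb R^n$. Hence every measurable $G\ge0$ on $\Omega_Y$ satisfies

$$
\int_Q\ \sum_{(\bar j,\bar k)\in I}v_{\bar j}\,G(\bar j,x^\tau_{\bar j,\bar k})\,d\tau=\int_{\Omega_Y}G(\omega)\,d\omega.\tag{3.4}
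$$

Finally, define the coefficients of $g\in Y$ and the building blocks by

$$
c^\tau_{\bar j,\bar k}(g):=v_{\bar j}^{1/p}\,Ag(\bar j,x^\tau_{\bar j,\bar k}),\qquad
a^\tau_{\bar j,\bar k}:=2^{-\bar j\cdot\bar s}\,v_{\bar j}^{1-1/p}\,\theta_{\bar j}(\cdot-x^\tau_{\bar j,\bar k}).
$$

**Lemma 3.3** (i) *For each $\tau\in Q$ the map $T_\tau\eta:=\sum_{\bar j,\bar k}\eta_{\bar j,\bar k}\,a^\tau_{\bar j,\bar k}$ is bounded from $\ell_p(I)$ to $Y$. Its quasi-norm is at most a constant $C$ depending only on $p$, $n$, $\bar s$ and $\varphi$.*

(ii) *Let $g\in Y$. For almost every $\tau\in Q$ we have $c^\tau(g)\in\ell_p(I)$ and $g=T_\tau c^\tau(g)$.*

**Proof.** *Step 1.* We prove (i). As $Y$ is complete, it suffices to consider finitely supported $\eta$. Put

$$
\rho(z):=\prod_{i=1}^n(1+|z_i|)^{-2/q},\qquad
\rho_{\bar j,\bar k}(y):=\rho(\delta^{-1}2^{\bar j}y-\bar k-\tau).
$$

Then $\sum_{\bar k}\rho_{\bar j,\bar k}(y)\le c$ and $\int\rho_{\bar j,\bar k}^q\,dy=2^nv_{\bar j}$.

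By (3.3), $\Delta_{\bar\ell}\,\theta_{\bar j}=0$ unless $|\bar\ell-\bar j|_\infty\le L$. Only finitely many different functions occur among the rescaled symbols $(\varphi_\ell\chi_j)(2^j\cdot)$ with $|\ell-j|\le L$, and they all belong to $C_0^\infty(\mathbb R)$. Consequently,

$$
|\Delta_{\bar\ell}\,\theta_{\bar j}(y)|\le c\,v_{\bar j}^{-1}\rho(\delta^{-1}2^{\bar j}y).
$$

Since $2^{(\bar\ell-\bar j)\cdot\bar s}\le c$ for $|\bar\ell-\bar j|_\infty\le L$, we obtain

$$
\begin{aligned}
|AT_\tau\eta(\bar\ell,y)|^p
&\le c\,\Big(\sum_{|\bar j-\bar\ell|_\infty\le L}\ \sum_{\bar k}|\eta_{\bar j,\bar k}|\,v_{\bar j}^{-1/p}\rho_{\bar j,\bar k}(y)\Big)^p\\
&\le c\sum_{|\bar j-\bar\ell|_\infty\le L}\ \sum_{\bar k}|\eta_{\bar j,\bar k}|^p\,v_{\bar j}^{-1}\rho_{\bar j,\bar k}(y)^q .
\end{aligned}
$$

For $p\le1$ the second step is the subadditivity of $t\mapsto t^p$. For $p>1$ it is Hölder's inequality with the weights $\rho_{\bar j,\bar k}(y)$, whose sum over the indicated range is bounded. Integrating in $y$ and summing over $\bar\ell$ gives $\|T_\tau\eta\|_Y^p\le C^p\|\eta\|_{\ell_p}^p$.

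*Step 2.* We prove (ii). Formula (3.4) with $G=|Ag|^p$ reads

$$
\int_Q\|c^\tau(g)\|_{\ell_p}^p\,d\tau=\|g\|_Y^p.
$$

So $c^\tau(g)\in\ell_p(I)$ for almost every $\tau$. Fix such a $\tau$.

For given $\bar j$ and $y$, consider the Schwartz function $z\mapsto\Delta_{\bar j}g(z)\,\theta_{\bar j}(y-z)$. By (3.3), its Fourier transform is supported in the open box $\prod_i(-2\pi2^{j_i}/\delta,\,2\pi2^{j_i}/\delta)$. This box contains no nonzero point of the lattice dual to $\delta2^{-\bar j}\mathbb Z^n$. By Poisson's summation formula, the integral of the function therefore equals its Riemann sum at the nodes $x^\tau_{\bar j,\bar k}$. Using $\chi_j\varphi_j=\varphi_j$, we find

$$
\Delta_{\bar j}g(y)=\int_{\mathbb R^n}\Delta_{\bar j}g(z)\,\theta_{\bar j}(y-z)\,dz
=\sum_{\bar k}c^\tau_{\bar j,\bar k}(g)\,a^\tau_{\bar j,\bar k}(y).
$$

The coefficients are bounded, so the partial sums are uniformly bounded and the series converges to $\Delta_{\bar j}g$ in $\mathcal S'$. By (i) it also converges in $Y\hookrightarrow\mathcal S'$. Thus $T_\tau$ maps the part of $c^\tau(g)$ on level $\bar j$ to $\Delta_{\bar j}g$. Sum over $|\bar j|_\infty\le J$ and let $J\to\infty$. By (i) and (A.1) we obtain $T_\tau c^\tau(g)=g$. $\square$

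### 3.4 Besov spaces

**Proof of Theorem 2.2.** *Step 1.* Let $0<p<\infty$ and $h=\sum_{i=1}^Nf_i\otimes g_i\in X\otimes Y$. By Lemma 3.3, for almost every $\tau$ we have $g_i=T_\tau c^\tau(g_i)$ for all $i$. For these $\tau$, Lemma 3.2 with the counting measure on $I$ yields

$$
\alpha_p(h)^p\le C^p\sum_{(\bar j,\bar k)\in I}v_{\bar j}\,\Big\|\sum_iAg_i(\bar j,x^\tau_{\bar j,\bar k})\,f_i\Big\|_X^p .
$$

The left-hand side does not depend on $\tau$. Integrating over $Q$ and using (3.4) and (3.2), we get

$$
\alpha_p(h)^p\le C^p\int_{\Omega_Y}\Big\|\sum_iAg_i(\omega')\,f_i\Big\|_X^p\,d\omega'=C^p\,\|h\|_Z^p .
$$

Lemma 3.1 is the opposite inequality.

For the density, apply Lemma 3.3 to $Z$ in place of $Y$. It shows that each element of $Z$ is a limit in $Z$ of finite linear combinations of building blocks. These are products of univariate Schwartz functions, so they belong to $X\otimes Y$. This proves (i).

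*Step 2.* Let $p=\infty$. Tensor products of test functions are test functions. Together with $\|f\otimes g\|_Z=\|f\|_X\|g\|_Y$, this gives $X\otimes Y\subset Z$. The subspace $X\otimes Y$ is dense because $C_0^\infty(\mathbb R^m)\otimes C_0^\infty(\mathbb R^n)$ is dense in $C_0^\infty(\mathbb R^{m+n})$, which is continuously and densely embedded in $Z$.

The dyadic blocks are continuous functions, so the $L_\infty$-norms are pointwise suprema. For $h=\sum_if_i\otimes g_i$, the Hahn–Banach theorem and (3.1) give

$$
\lambda(h)=\sup_{\|\psi\|_{X'}\le1}\ \sup_{\omega'\in\Omega_Y}\Big|\psi\Big(\sum_iAg_i(\omega')f_i\Big)\Big|
=\sup_{\omega'\in\Omega_Y}\Big\|\sum_iAg_i(\omega')f_i\Big\|_X=\|h\|_Z .
$$

This proves (ii). $\square$

## A Appendix - Distribution spaces

We use the definitions of [9]. Fix $\varphi\in C_0^\infty(\mathbb R)$ equal to $1$ near the origin. Put $\varphi_0:=\varphi$ and $\varphi_j:=\varphi(2^{-j}\cdot)-\varphi(2^{1-j}\cdot)$ for $j\ge1$. The dyadic blocks of $f\in\mathcal S'(\mathbb R^d)$ are

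$$
\Delta_{\bar j}f:=\mathcal F^{-1}\big[(\varphi_{j_1}\otimes\dots\otimes\varphi_{j_d})\,\mathcal Ff\big],\qquad\bar j\in\mathbb N_0^d .
$$

By the Paley–Wiener–Schwartz theorem they are smooth functions, and each of their derivatives has at most polynomial growth. Since $\sum_{j\le J}\varphi_j=\varphi(2^{-J}\cdot)$, we have

$$
f=\lim_{J\to\infty}\sum_{|\bar j|_\infty\le J}\Delta_{\bar j}f\qquad\text{in }\mathcal S'(\mathbb R^d).\tag{A.1}
$$

**Definition A.1** *Let $\bar t\in\mathbb R^d$.*

(i) *For $0<p\le\infty$, the space $S^{\bar t}_{p,p}B(\mathbb R^d)$ consists of those $f\in\mathcal S'(\mathbb R^d)$ for which*

$$
\|f\|:=\Big(\sum_{\bar j\in\mathbb N_0^d}2^{p\,\bar j\cdot\bar t}\,\|\Delta_{\bar j}f\|_{L_p(\mathbb R^d)}^p\Big)^{1/p}<\infty,
$$

*with a supremum if $p=\infty$. The closure of $C_0^\infty(\mathbb R^d)$ in $S^{\bar t}_{\infty,\infty}B(\mathbb R^d)$ is denoted by $\mathring S^{\bar t}_{\infty,\infty}B(\mathbb R^d)$.*

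(ii) *For $1<p<\infty$, the space $S^{\bar t}_pH(\mathbb R^d)$ consists of those $f\in\mathcal S'(\mathbb R^d)$ for which*

$$
\|f\|:=\Big\|\mathcal F^{-1}\Big[\prod_{i=1}^d(1+\xi_i^2)^{t_i/2}\,\mathcal Ff\Big]\Big\|_{L_p(\mathbb R^d)}<\infty .
$$

For $d=1$ these are $B^t_{p,p}(\mathbb R)$, $\mathring B^t_{\infty,\infty}(\mathbb R)$ and $H^t_p(\mathbb R)$.

From the theory of these spaces we take only the following basic fact: $S^{\bar t}_{p,p}B(\mathbb R^d)$ and $S^{\bar t}_pH(\mathbb R^d)$ are complete and lie between $\mathcal S(\mathbb R^d)$ and $\mathcal S'(\mathbb R^d)$, with continuous embeddings. See [7, Chapt. 2] and [12].

## B Appendix - Tensor products

We need three facts on tensor products of distributions, see [11].

- For $f\in\mathcal S'(\mathbb R^m)$ and $g\in\mathcal S'(\mathbb R^n)$ there is a unique $f\otimes g\in\mathcal S'(\mathbb R^{m+n})$ with $(f\otimes g)(\phi\otimes\psi)=f(\phi)g(\psi)$ for all Schwartz functions $\phi,\psi$.
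- We have $\mathcal F(f\otimes g)=\mathcal Ff\otimes\mathcal Fg$.
- The space $C_0^\infty(\mathbb R^m)\otimes C_0^\infty(\mathbb R^n)$ is dense in $C_0^\infty(\mathbb R^{m+n})$.

For spaces $X,Y$ from Appendix A, let $X\otimes Y$ be the span of the distributions $f\otimes g$ with $f\in X$, $g\in Y$. This is a copy of the abstract algebraic tensor product. Indeed, suppose $\sum_if_i\otimes g_i=0$ with linearly independent $f_i$. Then $\sum_ig_i(\psi)f_i=0$ for every $\psi\in\mathcal S(\mathbb R^n)$, so all $g_i$ vanish.

**Definition B.1** *For $h\in X\otimes Y$ put*

$$
\begin{aligned}
\lambda(h)&:=\sup_{\|\psi\|_{X'}\le1}\Big\|\sum_i\psi(f_i)g_i\Big\|_Y &&(X,Y\text{ normed}),\\
\gamma_p(h)&:=\inf\Big(\sum_i\|f_i\|_X^p\|g_i\|_Y^p\Big)^{1/p} &&(0<p\le1),\\
\alpha_p(h)&:=\inf\Big(\sum_i\|f_i\|_X^p\Big)^{1/p}\sup_{\|\psi\|_{Y'}\le1}\Big(\sum_i|\psi(g_i)|^{p'}\Big)^{1/p'} &&(1<p<\infty).
\end{aligned}
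$$

*Here $h=\sum_{i=1}^Nf_i\otimes g_i$, the infima run over all such finite representations, and $1/p+1/p'=1$. For $0<p\le1$ we set $\alpha_p:=\gamma_p$.*

For $1<p<\infty$ and Banach spaces $X,Y$, the functional $\alpha_p$ is a norm [5, Chapt. 1]. For $p\le1$, concatenating representations shows that $\gamma_p^p$ is subadditive. In both cases $\alpha_p(f\otimes g)\le\|f\|_X\|g\|_Y$.

Let $0<p<\infty$ and suppose that $\|\cdot\|_Y^q$ is subadditive, as it is in Section 3. Then a single formula covers both ranges:

$$
\alpha_p(h)=\inf\Big(\sum_i\|f_i\|_X^p\Big)^{1/p}w_p(g_1,\dots,g_N),\qquad
w_p(g_1,\dots,g_N):=\sup_{\|\eta\|_{\ell_p}\le1}\Big\|\sum_i\eta_ig_i\Big\|_Y .\tag{B.1}
$$

For $p>1$, both $w_p(g_1,\dots,g_N)$ and the supremum in the definition of $\alpha_p$ equal the supremum of $|\psi(\sum_i\eta_ig_i)|$ over $\|\psi\|_{Y'}\le1$ and $\|\eta\|_{\ell_p}\le1$. For $p\le1$ we have $w_p(g_1,\dots,g_N)=\max_i\|g_i\|_Y$. So the infimum in (B.1) is at least $\gamma_p(h)$, and rescaling each nonzero term to $\|g_i\|_Y=1$ gives equality.
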